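# Federated Low-Rank Training with Kronecker-Structured Gradients: The Exact Rank–Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank training presumes that the global model is close to a matrix of small rank. We determine how far this is true when client gradients have the form $\gamma W+\mathbb E[AWB]-F$. Here $\gamma>0$ is the weight decay, $A$ and $B$ are positive semidefinite with root-mean-square sizes at most $a$ and $b$, and $F$ has bounded nuclear norm. This covers heterogeneous least squares with low-rank targets. It also covers smooth convex population losses whose features are centered Gaussian or uniformly log-concave and whose labels depend smoothly on few directions.

Let $\kappa=ab/\gamma$. In the worst case over all layer widths and client counts, the squared rank-$k$ approximation error of the minimizer is $k^{-\alpha_\star+o(1)}$. The exponent is $\alpha_\star=1$ for $\kappa\le1$, and otherwise it solves
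$$\sup_{v>0}\frac{\sinh(\alpha_\star v)}{\cosh v}=\frac1{\sqrt\kappa}.$$
The lower bound holds even when every client's own optimum has rank at most one. For smooth, strongly convex losses in the class and a small learning rate, federated dynamical low-rank training with a randomized basis augmentation approximates the full-rank minimizer to accuracy $\varepsilon$ with rank $O(\varepsilon^{-2/\alpha})$, for every $\alpha<\alpha_\star$. For wide layers, no protocol has a better communication exponent.

## 1 Introduction

Federated learning is limited by the bandwidth between clients and server and by the resources of each client. Low-rank methods relieve both limits by working with factors of the weight matrices. In the federated dynamical low-rank training (FeDLRT) scheme of Schotthöfer and Laiu [1], clients share a pair of bases and train a small coefficient matrix, while the server selects the rank by truncation.

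The savings depend on an assumption stated at the end of [1]: the global model must admit a good low-rank representation. Under heterogeneous data this needs justification, even if each client alone has a low-rank optimum. When clients have different curvatures, the global minimizer is not the average of the local ones, and its rank can be arbitrarily large.

This work determines the rank that is needed for losses with Kronecker-structured gradients (Assumption 1). The results are:

1) **Compressibility of the global model.** Stationary points, and the entire gradient flow from zero, have squared rank-$k$ error $O(k^{-\alpha})$ for every $\alpha<\alpha_\star(\kappa)$. The bound is independent of the layer width and of the number of clients.

2) **Sharpness.** Every $\alpha>\alpha_\star(\kappa)$ fails for a fixed number of least squares clients whose local optima have rank at most one. Six clients already force an exponent of order $\kappa^{-1/2}$.

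3) **Training at the optimal exponent.** For smooth, strongly convex losses in the class and a small learning rate, the ranks selected by FeDLRT obey an a priori bound. With Gaussian columns added to its augmentation, FeDLRT approximates the full-rank minimizer, and its communication exponent is optimal among all protocols for wide layers.

4) **The cost of heterogeneity alone.** For least squares without weight decay, suppose that the clients' Kronecker factors agree up to a factor $1+K$. The worst-case exponent is then $(2.13\ldots+o(1))/\sqrt K$ as $K\to\infty$, however ill-conditioned the data are.

## 2 Background and problem statement

**Federated optimization.** For a weight matrix $W\in\mathbb R^{n\times n}$ and $C$ clients, we minimize
$$\mathcal L(W)=\frac1C\sum_{c=1}^C\mathcal L_c(W).$$
We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_p$ for the Schatten $p$-norm, so $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_\infty$ the operator norm. The rank-$k$ error is
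$$\operatorname{err}_k(W)=\min_{\operatorname{rank}X\le k}\|W-X\|.$$

**Kronecker-structured gradients.** We work under the following condition.

**Assumption 1.** *There are $\gamma,a,b,R>0$ and positive semidefinite matrices $\mathsf A_c,\mathsf B_c$ with $\frac1C\sum_c\mathsf A_c\preceq a^2I$ and $\frac1C\sum_c\mathsf B_c\preceq b^2I$ such that the following holds. Each $\mathcal L_c$ is continuously differentiable, and for every $c$ and $W$,*
$$\nabla\mathcal L_c(W)=\gamma W+\mathbb E[AWB]-F,\qquad \mathbb EA^2\preceq\mathsf A_c,\quad \mathbb EB^2\preceq\mathsf B_c,\quad \|F\|_1\le R,\tag{1}$$
*for some matrix $F$ and some random pair $(A,B)$ of symmetric positive semidefinite matrices. Both $F$ and the joint law of $(A,B)$ may depend on $c$ and $W$. We set $\kappa=ab/\gamma$.*

**Least squares clients** are the basic example:
$$\mathcal L_c(W)=\tfrac12\big\|A_c^{1/2}(W-W_c)B_c^{1/2}\big\|^2+\tfrac\gamma2\|W\|^2.\tag{2}$$
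Here $(A,B)=(A_c,B_c)$ and $F=A_cW_cB_c$. This is the population form of the regression test in [1, Section 4.1], with weight decay and with sampling distributions that may differ between clients.

**Nonlinear losses** enter through integration by parts. A symmetric matrix field $\tau$ is a *Stein kernel* for a random vector $x$ with mean $m$ if
$$\mathbb E[\psi(x)(x-m)^\top]=\mathbb E[D\psi(x)\,\tau(x)]$$
for all Lipschitz $C^1$ maps $\psi$. A Gaussian has its covariance as a Stein kernel. A density $e^{-V}$ with $\nabla^2V\succeq I/b$ has a Stein kernel with $0\preceq\tau\preceq bI$ [12, Corollary 2.4].

In the next statement, the latent variable $\xi$ can carry label noise or select a mixture component.

**Proposition 1.** *Let $\mathcal L_c(W)=\mathbb E f_c(Wx,T_cx,\xi)+\frac\gamma2\|W\|^2$, where the law of $(x,\xi)$ depends on $c$ and $T_c\in\mathbb R^{r\times n}$ has orthonormal rows. Put $\varphi=\nabla_zf_c(z,y,\xi)$. Suppose that for every client:*

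- *$\varphi$ is $C^1$ in $(z,y)$, with $0\preceq\partial_z\varphi\preceq aI$ and $\|\partial_y\varphi\|\le\Lambda$;*
- *$\mathcal L_c(0)$ is finite, and $x$ and $\varphi(0,0,\xi)$ are square integrable;*
- *given $\xi$, the vector $x$ has mean zero and a Stein kernel $\tau\succeq0$, and $\mathbb E\tau^2\preceq b^2I$.*

*Then Assumption 1 holds with $R=\Lambda b\sqrt r$. If $\varphi$ is bounded, conditional means $m_\xi\neq0$ are allowed, and $R$ increases by $\max_c\,(\sup\|\varphi\|\cdot\mathbb E\|m_\xi\|)$.*

The proof is in Appendix B. These features typically have norm of order $\sqrt n$, so writing the gradient as an average of rank-one terms would give a bound that grows with $n$.

**What is known about the rank of the minimizer?** The convergence theorem of [1] controls a projected gradient. It bounds neither the selected ranks nor the distance to the full-rank minimizer. The recent analysis of FedLore [10] assumes that the shared subspace captures a fixed fraction of the gradient. Solvers with near-optimal ranks, such as [9], take the approximability of the solution as a hypothesis.

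For the clients (2), the minimizer solves a multiterm matrix equation. Two-term equations have exponentially decaying singular values under spectral separation [7]. For more terms, only partial results are available [8]; see [5, 6] for recent accounts.

The closest result is that of Kressner and Uschmajew [4, Theorem 2]. For a positive definite operator with $C$ Kronecker terms and condition number $\kappa'$, and a right-hand side of rank at most $C$, they prove algebraic decay of $\operatorname{err}_k^2$ with exponent about $4/(\kappa'\ln C)$. Their factors need not be semidefinite. In our setting $\kappa'\le1+\kappa$. Their proof counts ranks along a Richardson iteration. A Chebyshev iteration would replace $\kappa'$ by $\sqrt{\kappa'}$, but the exponent would still vanish as $C\to\infty$. Thus the argument does not reach Proposition 1, which involves a continuum of terms. We know of no published matching lower bound.

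Two further sources of ideas should be credited. Stein's identity and weight decay were combined in [11] to obtain low-rank first layers for a single isotropic Gaussian input. Testing an equation against an $L^p$ duality map comes from the theory of $L^p$-dissipative elliptic operators [14], and Theorem 1 below can be viewed as a matrix analogue of Meyers' estimate [13].

## 3 The exact rank–accuracy exponent

Define
$$M(\alpha)=\sup_{v>0}\frac{\sinh(\alpha v)}{\cosh v},\qquad \alpha_\star(\kappa)=\sup\{\alpha>0:\ \kappa M(\alpha)^2<1\}.$$
The function $M$ increases strictly and continuously from $0$ to $1$ on $[0,1]$, and it is infinite for $\alpha>1$. It also occurs in the study of the numerical index of $L_p$ spaces [15].

Put $\mu_0=\max_{v>0}v/\cosh v=0.6627\ldots$ Then $\mu_0\alpha\le M(\alpha)\le\alpha$ on $[0,1]$, and $M(\alpha)/\alpha\to\mu_0$ as $\alpha\to0$. Hence $\alpha_\star=1$ for $\kappa\le1$, while
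$$\frac1{\sqrt\kappa}\le\alpha_\star(\kappa)\le\frac1{\mu_0\sqrt\kappa}\quad(\kappa\ge1),\qquad \lim_{\kappa\to\infty}\sqrt\kappa\,\alpha_\star(\kappa)=\frac1{\mu_0}=1.508\ldots$$

The upper bounds rest on one trace inequality. For a compact singular value decomposition $X=U\Sigma V^\top$, let $J(X)=U\Sigma^{p-1}V^\top$.

**Lemma 1.** *Let $0<\alpha\le1$ and $p=2/(1+\alpha)$. For positive semidefinite $A$ and $B$,*
$$\langle AXB,J(X)\rangle\ \ge\ -M(\alpha)^2\,\sqrt{\operatorname{tr}(A^2U\Sigma^pU^\top)}\,\sqrt{\operatorname{tr}(B^2V\Sigma^pV^\top)}.$$

Rank bounds deteriorate when clients are averaged. This inequality can be averaged without loss, which makes the next theorem independent of $C$.

**Theorem 1.** *Let Assumption 1 hold and let $0<\alpha<\alpha_\star(\kappa)$. Put $p=2/(1+\alpha)$ and $\eta=\gamma(1-\kappa M(\alpha)^2)>0$. Every stationary point $W^*$ of $\mathcal L$ satisfies*
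$$\|W^*\|_p\le\frac R\eta,\qquad \operatorname{err}_k(W^*)^2\le\Big(\frac R\eta\Big)^2k^{-\alpha}\quad(k\ge1).$$
*The same bounds hold at all times along the gradient flow $\dot W=-\nabla\mathcal L(W)$ with $W(0)=0$.*

Lemma 1 and Theorem 1 are proved in Appendix C. The range of exponents cannot be extended beyond $\alpha_\star$.

**Theorem 2.** *Fix $\gamma,a,b,R$ and $\alpha>\alpha_\star(\kappa)$. There are $C\in\mathbb N$ and $\beta_1,\beta_2>0$, depending only on $\alpha$ and $\kappa$, with the following property. For every $k\ge1$ and $n\ge\beta_1k$, there are $C$ clients of the form (2) that satisfy Assumption 1, whose local minimizers have rank at most one, and whose global minimizer satisfies*
$$\operatorname{err}_k(W^*)^2\ge\beta_2\,(R/\gamma)^2\,k^{-\alpha}.$$
*For $\alpha=6/\sqrt\kappa$, one can take $C=6$.*

The proof is in Appendix D. For fixed $\gamma,a,b,R$, the two theorems show that the worst-case rank needed for Frobenius accuracy $\varepsilon$ is $\varepsilon^{-2/\alpha_\star+o(1)}$.

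### 3.1 Description of Algorithm 1

FeDLRT combines the basis update and Galerkin integrator [3] with the variance correction of FedLin [2]. Its augmentation sees the gradient only through the current bases, so it can miss new directions; see [19] for an example involving the integrator. We append Gaussian columns, as in the randomized range finder [17] and in randomized low-rank integrators [18]. This requires no additional communication round.

**Algorithm 1** (one round). The input is $W^t=USV^\top$. Write $G=\nabla\mathcal L(W^t)$.

1. The server draws and shares a fresh standard Gaussian $\Omega\in\mathbb R^{n\times(2k+1)}$. It obtains $G[V\mid\Omega]$ and $G^\top[U\mid\Omega]$ by averaging the corresponding client products.
2. It broadcasts orthonormal bases $\widetilde U$ and $\widetilde V$ for the ranges of $[U\mid GV\mid G\Omega]$ and $[V\mid G^\top U\mid G^\top\Omega]$.
3. Each client takes $s_*$ variance-corrected steps on the coefficient matrix. With $\Pi X=\widetilde U\widetilde U^\top X\widetilde V\widetilde V^\top$ and $W_c^0=W^t$, these steps are
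$$W_c^{s+1}=W_c^s-\lambda\,\Pi\big(\nabla\mathcal L_c(W_c^s)-\nabla\mathcal L_c(W^t)+G\big).\tag{3}$$
4. The server averages the coefficient matrices and truncates the result to the smallest rank with Frobenius error at most $\vartheta$. This gives $W^{t+1}$.

Without $\Omega$, this is FeDLRT with full variance correction.

### 3.2 Analysis of Algorithm 1

**Assumption 2.** *$\mathcal L$ is $\gamma$-strongly convex. Each $\mathcal L_c$ is $L$-smooth, and $\gamma+(\|\mathsf A_c\|_\infty\|\mathsf B_c\|_\infty)^{1/2}\le L$.*

For the losses of Proposition 1, this holds with $L=\gamma+a\max\{b,\max_c\|\mathbb Exx^\top\|_\infty\}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\alpha,p,\eta$ be as in Theorem 1. Suppose that $\rho\ge2R/\eta$, $\|W^0\|_p\le\rho$ and $\vartheta>0$. Let $h=s_*\lambda$ and $k$ satisfy*
$$0<hL\le\Big(\frac\eta{100L}\Big)^{\frac{1+\alpha}{1-\alpha}},\qquad k=\max\big\{2,\lceil(\rho/\vartheta)^{2/\alpha}\rceil\big\}.\tag{4}$$

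*(i) For all $t\ge1$, we have $\|W^t\|_p\le\rho$ and $\operatorname{rank}W^t\le k$. This holds for any augmented bases whose ranges contain those of $U$ and $V$, and in particular for unmodified FeDLRT with full variance correction.*

*(ii) If $W^*$ is the minimizer of $\mathcal L$ over all $n\times n$ matrices, Algorithm 1 satisfies*
$$\mathbb E\|W^t-W^*\|\le2\rho\Big(1-\frac{h\gamma}2\Big)^t+\frac{3\vartheta}{h\gamma}.$$

The proof is in Appendix E. The learning rate does not depend on the target accuracy, and no assumption is made on the singular values of $W^*$.

### 3.3 Communication cost

Normalize $R/\gamma=1$ and let $0<\varepsilon<1/2$. In Theorem 3, take $W^0=0$, $\rho=2R/\eta$, the largest $h$ allowed by (4), and $\vartheta=h\gamma\varepsilon/6$. The augmented bases have at most $4k+1$ columns, which gives the following bound.

**Corollary 1.** *Under Assumptions 1 and 2, for every $0<\alpha<\alpha_\star(\kappa)$, Algorithm 1 reaches $\mathbb E\|W^t-W^*\|\le\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. All ranks are $O(\varepsilon^{-2/\alpha})$, and each client exchanges $O(n\varepsilon^{-2/\alpha}\log(1/\varepsilon))$ real numbers in total. The constants depend only on $\alpha$, $\kappa$ and $L/\gamma$.*

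The converse holds for arbitrary interactive, randomized protocols, whether or not they use low-rank factors. A protocol *uses $N$ bits* if the server holds no data and, for each value of the random seed, everything it receives takes at most $2^N$ possible values.

**Theorem 4.** *Let $\alpha>\alpha_\star(\kappa)$, $k\ge1$ and $n\ge\beta_1k$. There is a distribution over federations with the properties in Theorem 2 on which every protocol whose server outputs $\widehat W$ with*
$$\Pr\Big(\|\widehat W-W^*\|^2\le\tfrac12\beta_2(R/\gamma)^2k^{-\alpha}\Big)\ge\tfrac12$$
*uses at least $nk/12-1$ bits. These federations satisfy Assumption 2 with $L/\gamma$ depending only on $\alpha$ and $\kappa$.*

The proof is in Appendix F. Accuracy $\varepsilon$ therefore requires $\Omega(n\varepsilon^{-2/\alpha})$ bits once $n$ exceeds a constant multiple of $\varepsilon^{-2/\alpha}$. The number of clients in these instances is constant. So the upper bound, counted in real numbers, and the lower bound, counted in bits, meet at the exponent $2/\alpha_\star$.

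## 4 Distributed least squares without weight decay

The parameter $\kappa$ compares curvature with weight decay. Lemma 1 also gives a result that depends only on how much the clients differ.

Consider (2) with $\gamma=0$. We say that the federation has *heterogeneity at most $K$* if, for some positive definite $A_0$ and $B_0$,
$$A_0\preceq A_c\preceq(1+K)A_0,\qquad B_0\preceq B_c\preceq(1+K)B_0\qquad\text{for all }c.$$

**Theorem 5.** *(i) Suppose that the heterogeneity is at most $K$ and that every $W_c$ has rank at most $r$. If $0<\alpha\le1$ and $KM(\alpha)^2\le2$, then for all $k\ge1$,*
$$\min_{\operatorname{rank}W\le k}\mathcal L(W)-\min_W\mathcal L(W)\le(1+K)^4\,r\,k^{-\alpha}\,\mathcal L(0).$$

*(ii) Let $\theta>\sqrt2/\mu_0=2.13\ldots$ For every sufficiently large $K$, there is $\beta>0$ with the following property. For every $k\ge1$, some federation with heterogeneity at most $K$ and $r=1$ has left-hand side at least $\beta k^{-\theta/\sqrt K}\mathcal L(0)>0$.*

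The proof is in Appendix G. If the factors agree up to a factor of three, rank $O(r/\varepsilon)$ gives excess loss at most $\varepsilon\mathcal L(0)$, for any $n$ and $C$. For large $K$, the exponents in (i) and (ii) agree asymptotically, including the constant.

**In conclusion,** for Kronecker-structured gradients the low-rank premise of federated training can be proved, and its worst-case cost is given by $\alpha_\star$. The results concern one weight matrix and exact gradients. They do not cover the indefinite curvature of general deep networks, and the constants in Theorem 3 are not optimized.

## Appendix A. Notation and standard inequalities

Let $0<\alpha\le1$ and $p=2/(1+\alpha)$. We have $\langle X,J(X)\rangle=\|X\|_p^p$. By Hölder's inequality, $|\langle Y,J(X)\rangle|\le\|Y\|_p\|X\|_p^{p-1}$. For $p>1$, the gradient of $\|X\|_p^p$ is $pJ(X)$.

The singular values of $X$ satisfy $\sigma_k^p\le\|X\|_p^p/k$. Hence
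$$\operatorname{err}_k(X)^2\le\sigma_k^{2-p}\|X\|_p^p\le\|X\|_p^2\,k^{-\alpha}.\tag{5}$$

For $1<p\le2$, McCarthy's inequality [20] states that $\|X+Y\|_p^p+\|X-Y\|_p^p\le2\|X\|_p^p+2\|Y\|_p^p$. Bounding $\|X-Y\|_p^p$ from below by convexity gives
$$\|X+Y\|_p^p\le\|X\|_p^p+p\langle Y,J(X)\rangle+2\|Y\|_p^p.\tag{6}$$

For random symmetric $A$ and $B$,
$$\|\mathbb E[AXB]\|_p\le\|\mathbb EA^2\|_\infty^{1/2}\,\|\mathbb EB^2\|_\infty^{1/2}\,\|X\|_p.\tag{7}$$
In the operator norm, this follows from $|u^*AXBv|\le\|X\|_\infty\|Au\|\|Bv\|$ and Cauchy–Schwarz, also for complex $X$. Duality gives the nuclear norm case, and interpolation gives all $p$.

Finally, let $k\ge2$, let $\Omega\in\mathbb R^{n\times(2k+1)}$ be standard Gaussian, and let $P$ be the orthogonal projection onto the range of $G\Omega$. By [17, Theorem 10.5],
$$\mathbb E\|(I-P)G\|\le\sqrt2\,\operatorname{err}_k(G).\tag{8}$$
If $2k+1\ge n$, the left side is zero.

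## Appendix B. Kronecker structure of convex population losses

*Proof of Proposition 1.* The growth and integrability conditions allow differentiation under the expectation. This gives
$$\nabla\mathcal L_c(W)=\gamma W+\mathbb E[\varphi(Wx,T_cx,\xi)\,x^\top].$$
For fixed $\xi$, the map $x\mapsto\varphi(Wx,T_cx,\xi)$ is Lipschitz, with derivative $\partial_z\varphi\,W+\partial_y\varphi\,T_c$. The Stein identity, applied conditionally on $\xi$, yields
$$\nabla\mathcal L_c(W)=\gamma W+\mathbb E[\partial_z\varphi\,W\tau]+\mathbb E[\partial_y\varphi\,T_c\tau]+\mathbb E[\varphi\,m_\xi^\top].$$
Take $A=\partial_z\varphi$, $B=\tau$, $\mathsf A_c=a^2I$ and $\mathsf B_c=b^2I$. Let $-F$ be the sum of the last two terms. The first of them satisfies
$$\|\mathbb E[\partial_y\varphi\,T_c\tau]\|_1\le\Lambda\,\mathbb E\|T_c\tau\|\le\Lambda\big(\operatorname{tr}(T_c\,\mathbb E\tau^2\,T_c^\top)\big)^{1/2}\le\Lambda b\sqrt r.$$
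The second vanishes if $m_\xi=0$. Otherwise its nuclear norm is at most $\sup\|\varphi\|\cdot\mathbb E\|m_\xi\|$. ∎

## Appendix C. Analysis of the upper bound

*Proof of Lemma 1.* The matrices $(a_{ij})=U^\top AU$ and $(b_{ij})=V^\top BV$ are positive semidefinite. Put $y_i=\sigma_i^{p/2}$ and $u_{ij}=\ln(y_i/y_j)$. Then $\sigma_j=y_j^{1+\alpha}$ and $\sigma_i^{p-1}=y_i^{1-\alpha}$. Symmetrizing in $i$ and $j$ gives
$$\langle AXB,J(X)\rangle=\sum_{i,j}a_{ij}b_{ij}\,\sigma_i^{p-1}\sigma_j=\sum_{i,j}a_{ij}b_{ij}\,y_iy_j\cosh(\alpha u_{ij}).$$

Write $M=M(\alpha)$. By the definition of $M$, for every real $u$,
$$0\le\cosh(\alpha u)-1=2\sinh^2(\alpha u/2)\le2M^2\cosh^2(u/2)=M^2(1+\cosh u).$$
Subtracting $M^2$ and using $\cosh u\ge1$, we obtain
$$\big|\cosh(\alpha u)-(1+M^2)\big|\le M^2\cosh u.$$

The Schur product theorem gives $\sum_{i,j}a_{ij}b_{ij}y_iy_j\ge0$, so the constant $1+M^2$ contributes a nonnegative amount. Since $y_iy_j\cosh u_{ij}=(y_i^2+y_j^2)/2$, it follows that
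$$\langle AXB,J(X)\rangle\ge-M^2\sum_{i,j}|a_{ij}||b_{ij}|\,y_i^2\ge-M^2\Big(\sum_{i,j}a_{ij}^2y_i^2\Big)^{1/2}\Big(\sum_{i,j}b_{ij}^2y_i^2\Big)^{1/2}.$$
Finally, $(U^\top AU)^2\preceq U^\top A^2U$, so $\sum_{i,j}a_{ij}^2y_i^2\le\operatorname{tr}(A^2U\Sigma^pU^\top)$. The same argument applies to $B$. ∎

*Proof of Theorem 1.* Let $(A,B)$ be any random positive semidefinite pair with $\mathbb EA^2\preceq a^2I$ and $\mathbb EB^2\preceq b^2I$. Lemma 1 and Cauchy–Schwarz give
$$\mathbb E\langle AXB,J(X)\rangle\ge-M(\alpha)^2ab\,\|X\|_p^p.$$
If $\|F\|_1\le R$, then also $\|F\|_p\le R$. Therefore
$$\big\langle\gamma X+\mathbb E[AXB]-F,\ J(X)\big\rangle\ge\|X\|_p^{p-1}\big(\eta\|X\|_p-R\big).\tag{9}$$

Choosing the client uniformly at random in (1) shows that $\nabla\mathcal L(X)$ has the form of the first argument in (9). At a stationary point the left side vanishes, so $\|W^*\|_p\le R/\eta$.

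Along the gradient flow, $\frac d{dt}\|W\|_p^p=-p\langle\nabla\mathcal L(W),J(W)\rangle$. By (9), this is negative whenever $\|W\|_p>R/\eta$. Hence the flow stays in the ball $\|W\|_p\le R/\eta$. The error bounds follow from (5). ∎

## Appendix D. Analysis of the lower bound

We split the coordinates into blocks of geometrically growing dimension. Each client couples disjoint pairs of neighboring blocks. Averaging over clients joins these pairs into a chain, which spreads the solution over all blocks.

### D.1 Isometries between blocks

The next lemma uses the spectral tetris construction of [16].

**Lemma 2.** *Let $m,m'$ be positive integers with $2\le\delta:=m'/m\le d+1$. Let $q$ be a power of two with $q>2(d+3)$. There are $T_1,\dots,T_q\in\mathbb R^{m'\times m}$ such that*
$$T_j^\top T_j=I,\qquad\frac1q\sum_jT_j=0,\qquad\frac1q\sum_jT_jT_j^\top=\frac1\delta I.$$
*If $\delta=2$, such matrices also exist for $q=3$.*

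*Proof.* For $\delta=2$ and $q=3$, stack $\cos(2\pi j/3)I$ on top of $\sin(2\pi j/3)I$.

In general, let $\phi_i$ be the fractional part of $i\delta$, so that $\phi_m=0$. Build a matrix $Y$ with $m$ columns from groups of rows indexed by $i=1,\dots,m$. Group $i$ consists of:

- $t_i$ copies of $e_i^\top$, where $t_1=\lfloor\delta\rfloor$ and $t_i=\lfloor i\delta\rfloor-\lfloor(i-1)\delta\rfloor-2\ge0$ for $i\ge2$;
- if $i<m$, the two rows $\sqrt{\phi_i/2}\,e_i^\top\pm\sqrt{1-\phi_i/2}\,e_{i+1}^\top$.

The rows are unit vectors and the columns are orthogonal. Column $1$ has squared norm $t_1+\phi_1=\delta$. Column $i\ge2$ has squared norm $t_i+\phi_i+2-\phi_{i-1}=\delta$. Hence $Y^\top Y=\delta I$, and taking the trace shows that $Y$ has $m'$ rows.

Color each row by the parity of its group and its position within the group. There are at most $2(d+3)$ colors, and distinct rows of the same color have disjoint supports. Assign to the colors distinct nonconstant columns of the Sylvester–Hadamard matrix of order $q$. Let $D_j$ be the diagonal matrix that multiplies each row by the $j$th entry of its assigned column.

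The assigned columns have mean zero and are mutually orthogonal. So the average of $D_j$ is zero, and the average of $D_jYY^\top D_j$ is $I$. Take $T_j=D_jY/\sqrt\delta$. ∎

### D.2 The clients

Fix $d=e^{4v}\ge2$, integers $n_0,N\ge1$, and numbers $g,\omega>0$. Set
$$n_{\ell+1}=\lceil dn_\ell\rceil,\qquad d_\ell=n_{\ell+1}/n_\ell.$$
Then $d\le d_\ell\le d_+:=d+1/n_0$. When $d=2$, we take $d_+=2$ instead.

For $n\ge\sum_{\ell=0}^Nn_\ell$, let $E_\ell\in\mathbb R^{n\times n_\ell}$, $0\le\ell\le N$, embed disjoint coordinate blocks. Put $P_\ell=E_\ell E_\ell^\top$ and $Q_\ell=P_\ell/\sqrt{n_\ell}$. The matrices $Q_\ell$ are orthonormal.

For $\ell<N$, take $T_{\ell,j}\in\mathbb R^{n_{\ell+1}\times n_\ell}$ from Lemma 2, with the same $q$ for all $\ell$. Define
$$\Phi^\pm_{\ell,j}=E_\ell\pm d_\ell^{1/4}E_{\ell+1}T_{\ell,j}.$$
There are $C=2qn_0$ clients, indexed by $c=(\iota,j,u)\in\{0,1\}\times\{1,\dots,q\}\times\{1,\dots,n_0\}$. Let $w_u$ be the $u$th column of $E_0$, and set
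$$A_c=\sqrt{2g}\Big(\iota P_0+\sum_{\ell<N,\ \ell\equiv\iota\ (2)}\Phi^+_{\ell,j}\Phi_{\ell,j}^{+\top}\Big),\qquad W_c=\iota\,\omega\,w_uw_u^\top.\tag{10}$$
Define $B_c$ in the same way as $A_c$, with $\Phi^-$ in place of $\Phi^+$.

The summands in $A_c$ act on disjoint blocks, and $\Phi^{\pm\top}_{\ell,j}\Phi^\pm_{\ell,j}=(1+\sqrt{d_\ell})I$. Hence
$$\|A_c\|_\infty,\ \|B_c\|_\infty\le\sqrt{2g}\,(1+\sqrt{d_+}).\tag{11}$$

Write $\mathbb E_c$ and $\mathbb E_j$ for uniform averages. Lemma 2 gives
$$\mathbb E_j\,\Phi^\pm_{\ell,j}\Phi^{\pm\top}_{\ell,j}=P_\ell+d_\ell^{-1/2}P_{\ell+1},\qquad \mathbb E_j\,\Phi^+_{\ell,j}\Phi^{-\top}_{\ell,j}=\sqrt{n_\ell}\,(Q_\ell-Q_{\ell+1}).\tag{12}$$
The first identity yields
$$\mathbb E_cA_c^2=\mathbb E_cB_c^2=g\Big(P_0+\sum_{\ell<N}(1+\sqrt{d_\ell})(P_\ell+d_\ell^{-1/2}P_{\ell+1})\Big)\preceq g\big(2+\sqrt{d_+}+d^{-1/2}\big)I.\tag{13}$$

For $X=\sum_\ell z_\ell Q_\ell$, we have $\Phi^{+\top}_{\ell,j}X\Phi^-_{\ell,j}=n_\ell^{-1/2}(z_\ell-z_{\ell+1})I$. The second identity in (12) then yields
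$$\mathbb E_cA_cXB_c=g\Big(z_0Q_0+\sum_{\ell<N}(z_\ell-z_{\ell+1})(Q_\ell-Q_{\ell+1})\Big).\tag{14}$$
Finally, $A_cW_cB_c=2gW_c$, and the average of these matrices is $g\omega n_0^{-1/2}Q_0$.

We will use the following elementary fact about the resulting recurrence.

**Lemma 3.** *Let $\alpha>0$. Suppose that $z_{N+1}=z_N>0$ and that, for $\ell_0\le\ell\le N$,*
$$z_{\ell-1}=(2+\epsilon_\ell)z_\ell-z_{\ell+1},\qquad 0\le\epsilon_\ell\le4\sinh^2(\alpha v).$$
*Then $z_\ell\le z_{\ell-1}\le d^{\alpha/2}z_\ell$ for these $\ell$.*

*Proof.* We have $2\le2+\epsilon_\ell\le d^{\alpha/2}+d^{-\alpha/2}$. If $z_\ell>0$ and $d^{-\alpha/2}z_\ell\le z_{\ell+1}\le z_\ell$, the recurrence gives $z_\ell\le z_{\ell-1}\le d^{\alpha/2}z_\ell$. The claim follows by downward induction from $\ell=N$. ∎

### D.3 Proof of Theorem 2

*Parameters.* Since $\alpha>\alpha_\star$, some $v>0$ satisfies $\cosh^2v<\kappa\sinh^2(\alpha v)$. The logarithmic derivative of $\sinh(\alpha v)/\cosh v$ is at least $1/v-1$, so we may take $v\ge1$. Then $d=e^{4v}>2$.

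Since $2+\sqrt d+d^{-1/2}=4\cosh^2v$, we can fix $n_0$ so large that
$$2+\sqrt{d_+}+d^{-1/2}\le4\kappa\sinh^2(\alpha v).\tag{15}$$
For $\alpha=6/\sqrt\kappa$, we instead take $d=2$, $n_0=1$ and $q=3$, which gives six clients. Here $v=(\ln2)/4$, and (15) holds because $\cosh v<1.02<6v\le\sqrt\kappa\sinh(\alpha v)$.

In both cases, set
$$g=\frac\gamma{4\sinh^2(\alpha v)},\qquad\omega=\frac R{2g}.$$

*The assumptions hold.* We have $\|A_cW_cB_c\|_1\le R$. By (13) and (15), both averaged second moments are at most $ab\,I$. Multiplying $A_c$ by $\sqrt{a/b}$ and $B_c$ by $\sqrt{b/a}$ leaves the losses unchanged and gives Assumption 1, with $\mathsf A_c=A_c^2$ and $\mathsf B_c=B_c^2$. By (11), Assumption 2 holds with $L=\gamma+2g(1+\sqrt{d_+})^2$.

The minimizer of $\mathcal L_c$ is $\frac{2g}{\gamma+2g}W_c$, which has rank at most one.

*The global minimizer.* It solves $\gamma W+\mathbb E_cA_cWB_c=g\omega n_0^{-1/2}Q_0$. The operator on the left is positive definite, and by (14) it preserves the span of the $Q_\ell$. Hence $W^*=\sum_\ell z_\ell Q_\ell$, where
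$$z_{\ell-1}=(2+\gamma/g)z_\ell-z_{\ell+1}\quad(0\le\ell\le N),\qquad z_{-1}:=\frac\omega{\sqrt{n_0}},\quad z_{N+1}:=z_N.$$
The whole sequence is proportional to $z_N$. Lemma 3 shows that $z_{-1}$ and $z_N$ have the same sign, and then that
$$z_N\ge z_{-1}\,d^{-\alpha(N+1)/2}.$$

*The error.* Given $k$, let $N\ge1$ be minimal with $n_N\ge2k$. Then $d^{N-1}\le2k$. Moreover, $\sum_\ell n_\ell\le2n_N\le\beta_1k$ with $\beta_1=4(d+1)n_0$.

The last diagonal block of $W^*$ is $(z_N/\sqrt{n_N})I$. Passing to a submatrix cannot increase the rank-$k$ error, so
$$\operatorname{err}_k(W^*)^2\ge\frac{n_N-k}{n_N}z_N^2\ge\frac{z_N^2}2\ge\frac{\omega^2}{2n_0}d^{-2\alpha}(2k)^{-\alpha}=\beta_2\Big(\frac R\gamma\Big)^2k^{-\alpha},\tag{16}$$
where $\beta_2=2\sinh^4(\alpha v)\,(2d^2)^{-\alpha}/n_0$. ∎

## Appendix E. Analysis of Algorithm 1

Since $p-1=(1-\alpha)/(1+\alpha)$ and $\eta\le\gamma\le L$, condition (4) gives
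$$hL\le(hL)^{p-1}\le\frac\eta{100L}\le\frac1{100}.\tag{17}$$
Write $W=W^t$, and let $W^+$ be the client average before truncation. The correction terms in (3) cancel in this average. Therefore
$$W^+=W-h\,\Pi D,\qquad D=\frac1{Cs_*}\sum_{c=1}^C\sum_{s=0}^{s_*-1}\nabla\mathcal L_c(W_c^s).$$
The map $\Pi$ is self-adjoint, fixes $J(W)$, and does not increase any Schatten norm.

### E.1 The rank bound

Suppose that $w:=\|W\|_p\le\rho$. We show that $\|W^+\|_p\le\rho$.

*Client drift.* By (1), (7), Assumption 2 and $R\le\eta\rho/2$,
$$\|\nabla\mathcal L_c(X)\|_p\le L\|X\|_p+L\rho/2\qquad\text{for all }X.\tag{18}$$
As long as $\|W_c^s\|_p\le2\rho$, the direction in (3) has Schatten $p$-norm at most $6L\rho$. Induction on $s$ gives
$$\|W_c^s-W\|_p\le6s\lambda L\rho\le6hL\rho\le\rho.$$
In particular, $\|D\|_p\le3L\rho$. If $w\le7\rho/8$, then $\|W^+\|_p\le w+3hL\rho\le\rho$, as required. So assume $w>7\rho/8$.

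*Freezing the coefficients.* At each local iterate, write (1) as $\nabla\mathcal L_c(W_c^s)=\mathcal K_{c,s}W_c^s-F_{c,s}$. Here $\mathcal K_{c,s}X=\gamma X+\mathbb E[AXB]$ is the linear map built from the law of $(A,B)$ at $W_c^s$. By (7), its norm on the Schatten $p$-class is at most $L$.

Let $\bar{\mathcal K}$ and $\bar F$ denote the averages over $c$ and $s$. Then
$$\|D-(\bar{\mathcal K}W-\bar F)\|_p\le6hL^2\rho.$$
The mixture of laws that defines $\bar{\mathcal K}$ has second moments at most $a^2I$ and $b^2I$, so (9) applies to $\bar{\mathcal K}W-\bar F$. Together with (17), this gives
$$\langle\Pi D,J(W)\rangle=\langle D,J(W)\rangle\ge w^{p-1}\big(\eta w-R-6hL^2\rho\big)\ge\frac78\rho^{p-1}\cdot\frac{\eta\rho}4.$$

*Conclusion.* By (6) and (17),
$$\|W^+\|_p^p\le w^p-\frac7{32}h\eta\rho^p+2(3hL\rho)^p\le w^p-\Big(\frac7{32}-\frac{18}{100}\Big)h\eta\rho^p\le\rho^p.$$
Truncation does not increase the Schatten norm, so $\|W^{t+1}\|_p\le\rho$. By (5), $\operatorname{err}_k(W^+)\le\rho k^{-\alpha/2}\le\vartheta$, so the selected rank is at most $k$. Induction on $t$ proves Theorem 3(i). ∎

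### E.2 Convergence to the full-rank minimizer

As in [1, Theorem 1], smoothness and (3) give
$$\|W_c^{s+1}-W\|\le(1+\lambda L)\|W_c^s-W\|+\lambda\|G\|.$$
Hence $\|W_c^s-W\|\le he^{hL}\|G\|\le2h\|G\|$. Using $\|G\|\le L\|W-W^*\|$ and (17), we obtain
$$\|D-G\|\le2hL^2\|W-W^*\|\le\tfrac\gamma2\|W-W^*\|.$$

Strong convexity and $h\le1/L$ give $\|W-hG-W^*\|\le(1-h\gamma)\|W-W^*\|$. Therefore
$$\|W^{t+1}-W^*\|\le\Big(1-\frac{h\gamma}2\Big)\|W^t-W^*\|+h\|G-\Pi G\|+\vartheta.$$

The projection error satisfies
$$\|G-\Pi G\|\le\|(I-\widetilde U\widetilde U^\top)G\|+\|G(I-\widetilde V\widetilde V^\top)\|.$$
By part (i) and (18), $\|G\|_p\le\frac32L\rho$. Apply (8) to $G$ and $G^\top$, conditionally on $W^t$, and then (5). This gives
$$h\,\mathbb E\big[\|G-\Pi G\|\ \big|\ W^t\big]\le3\sqrt2\,hL\,\rho k^{-\alpha/2}\le\vartheta/2.$$
Summing the geometric series and using $\|W^0-W^*\|\le2\rho$ proves Theorem 3(ii). ∎

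## Appendix F. Communication lower bound

*Proof of Theorem 4.* Take the federation from Appendix D.3 and a Haar-distributed orthogonal matrix $O$. Replace $(A_c,B_c,W_c)$ by $(OA_cO^\top,B_c,OW_c)$. This preserves both assumptions and all ranks, and the minimizer becomes $OW^*$.

Let $E$ be the embedding of the last block, $m\ge2k$ its dimension, and $z$ its coefficient. Thus $W^*E=(z/\sqrt m)E$. The matrix $Q=OE$ is uniformly distributed over the $n\times m$ matrices with orthonormal columns.

By (16), a successful output satisfies $\|\widehat W-OW^*\|\le z/2$. Then $Y=(\sqrt m/z)\widehat WE$ satisfies $\|Y-Q\|\le\sqrt m/2$. We claim that for every fixed $Y$,
$$\Pr\big(\|Y-Q\|\le\sqrt m/2\big)\le e^{-nm/24}.\tag{19}$$

If the event is nonempty, fix $Q'$ in it. Every $Q$ in the event has $\|Q-Q'\|\le\sqrt m$, and hence $\langle Q,Q'\rangle\ge m/2$.

Realize $Q$ as the polar factor of a standard Gaussian $\Gamma\in\mathbb R^{n\times m}$. Rotation invariance gives $\mathbb E[\Gamma\mid Q]=\zeta Q$, where $\zeta=\mathbb E\|\Gamma\|_1/m$. By Hölder's inequality and $\mathbb E\|\Gamma\|_4^4=nm(n+m+1)$,
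$$\zeta^2\ge\frac{(\mathbb E\|\Gamma\|^2)^3}{m^2\,\mathbb E\|\Gamma\|_4^4}=\frac{n^2}{n+m+1}\ge\frac n3.$$
Jensen's inequality gives $\mathbb Ee^{t\zeta\langle Q,Q'\rangle}\le\mathbb Ee^{t\langle\Gamma,Q'\rangle}=e^{t^2m/2}$. Markov's inequality with $t=\zeta/2$ bounds the probability by $e^{-\zeta^2m/8}$, which proves (19).

For each value of the random seed, a protocol that uses $N$ bits has at most $2^N$ possible outputs. Its success probability is therefore at most $2^Ne^{-nk/12}$. This is at least $1/2$ only if $N\ge nk/12-1$. ∎

## Appendix G. Analysis without weight decay

*Proof of Theorem 5(i).* The substitution $W\mapsto A_0^{1/2}WB_0^{1/2}$ preserves ranks and loss values, so we may assume $A_0=B_0=I$. Write $A_c=I+A'$ and $B_c=I+B'$, with $0\preceq A',B'\preceq KI$.

For $X=U\Sigma V^\top$, put $\pi_1=\operatorname{tr}(A'U\Sigma^pU^\top)$ and $\pi_2=\operatorname{tr}(B'V\Sigma^pV^\top)$. Since $A'^2\preceq KA'$ and $B'^2\preceq KB'$, Lemma 1 gives
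$$\langle A_cXB_c,J(X)\rangle\ge\|X\|_p^p+\pi_1+\pi_2-KM(\alpha)^2\sqrt{\pi_1\pi_2}\ge\|X\|_p^p.$$

Testing the equation $\mathbb E_cA_cW^*B_c=\mathbb E_cA_cW_cB_c$ against $J(W^*)$ yields
$$\|W^*\|_p\le\mathbb E_c\|A_cW_cB_c\|_1\le\sqrt r\,(1+K)\,\mathbb E_c\sqrt{2\mathcal L_c(0)}\le(1+K)\sqrt{2r\mathcal L(0)}.$$
The best rank-$k$ approximation of $W^*$ has excess loss at most $\frac12(1+K)^2\operatorname{err}_k(W^*)^2$. Inequality (5) completes the proof. ∎

*Proof of Theorem 5(ii).* Let $v$ maximize $v/\cosh v$. Then $v>1$ and $8\cosh^2v<4\theta^2v^2$. Put $d=e^{4v}$. Since $(1+d^{-1/2})(1+\sqrt d)=4\cosh^2v$, we can fix $n_0$ so large that
$$2(1+d^{-1/2})(1+\sqrt{d_+})<4\theta^2v^2.\tag{20}$$

Take the construction (10) with $\omega=1$ and with $g$ defined by $\sqrt{2g}\,(1+\sqrt{d_+})=K$. Give client $c$ the factors $I+A_c$ and $I+B_c$ and the target $W_c$. By (11), the heterogeneity is at most $K$.

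By (12), the matrices $\mathbb E_cA_c$ and $\mathbb E_cB_c$ are equal and are scalar on each block. So the Hessian acts on the span of the $Q_\ell$ as the operator (14) plus a diagonal part with entries
$$\gamma_0=1+2\sqrt{2g},\qquad 1\le\gamma_\ell\le1+\sqrt{2g}\,(1+d^{-1/2})\quad(1\le\ell\le N).$$
Put $\alpha=\theta/\sqrt K$. By (20), for all sufficiently large $K$ and all $\ell\ge1$,
$$\frac{\gamma_\ell}g\le\frac{2(1+\sqrt{d_+})^2}{K^2}+\frac{2(1+d^{-1/2})(1+\sqrt{d_+})}K\le\frac{4\theta^2v^2}K\le4\sinh^2(\alpha v).$$

The minimizer is again $W^*=\sum_\ell z_\ell Q_\ell$. Its coefficients satisfy the recurrence of Lemma 3 for $\ell\ge1$, with $\epsilon_\ell=\gamma_\ell/g$. In particular, they share one sign and $|z_1|\le|z_0|$. The equation in block $0$ is
$$(1+\sqrt{2g})^2z_0-gz_1=\frac{(1+\sqrt{2g})^2}{2\sqrt{n_0}}.$$
It forces the common sign to be positive and gives $z_0\ge1/(2\sqrt{n_0})$.

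Choose $N$ as in Appendix D.3. Lemma 3 then gives
$$z_N^2\ge z_0^2\,d^{-\alpha N}\ge\frac{(2dk)^{-\alpha}}{4n_0}.$$
The Hessian dominates the identity, so every matrix of rank at most $k$ has excess loss at least $\frac12\operatorname{err}_k(W^*)^2\ge z_N^2/4$. Since $0<\mathcal L(0)\le\frac12(1+K)^2$, the claim follows. ∎
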